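# AN EXACT CRITERION FOR THE GLOBAL CONVERGENCE OF INHOMOGENEOUS PROCESSES UNDER A DESCENT INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Borel function with minimum $0$ on a separable metric space. Given functions $0\le h_t\le f$ and numbers $\delta_t\ge0$, we consider the processes which satisfy $E(f(X_{t+1})|\mathcal F_t)\le f(X_t)-h_t(X_t)+\delta_t$ and have an integrable initial value of $f$. We find a necessary and sufficient condition for $f(X_t)$ to tend to $0$, in probability or in mean, for all such processes and all starting times. The condition is linear in the errors $\delta_t$, with weights computed from the functions $h_t$. It contains Tarłowski's global convergence theorem and needs no compactness, continuity or Markov property. We make it explicit in three situations and apply it to Simulated Annealing.

*Key words and phrases.* Global optimization, inhomogeneous Markov process, Lyapunov function, concave envelope.

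## 1. Introduction

Let $(A,d)$ be a separable metric space and let $f\colon A\to[0,\infty)$ be a Borel function whose set of zeros $A^\star$ is nonempty. Many stochastic methods which search for a point of $A^\star$, among them evolutionary algorithms and Simulated Annealing, can be written as

$$X_{t+1}=T_t(X_t,Y_t),\tag{1.1}$$

with $X_0,Y_0,Y_1,\dots$ independent. What one can usually verify about such a method is an estimate for a single step,

$$E(f(X_{t+1})|\mathcal F_t)\le f(X_t)-h_t(X_t)+\delta_t.\tag{1.2}$$

Here $h_t$ is the guaranteed descent and $\delta_t$ is an error which accounts for uphill moves. This paper determines exactly when (1.2) forces convergence.

Ombach and Tarłowski [6, 10] studied (1.1) as a dynamical system on probability measures, in the case where $f(X_t)$ is a supermartingale. The result closest to ours is Theorem 2 of Tarłowski [11], which removes that restriction. It assumes that $A$ is compact and $f$ is continuous. For each $\eta>0$ it requires infinitely many steps, taken from a compact family with a semicontinuity property, each of which lowers the expected value of $f$ on the whole set $\{f\ge\eta\}$. The errors accumulated between these steps must tend to zero.

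Inequality (1.2) is also familiar from stochastic approximation. Summable errors are covered by the Robbins–Siegmund theorem [9] and its recent quantitative version [5]. For linear descent $h_t=a_tf$, the conditions $\sum a_t=\infty$ and $\delta_t=o(a_t)$ are classical [8, Section 2.2]. Liu, Xie and Zhang [4] allow non-summable errors and obtain almost sure convergence to a bounded set, under a square-summable bound on the increments. Pemantle and Rosenthal [7] found which moment bounds on the increments keep the moments of a process with negative drift bounded. We assume nothing about the increments beyond (1.2), and we know of no earlier exact criterion for general $h_t$.

The main result is Theorem 1. For arbitrary $0\le h_t\le f$ and $\delta_t\ge0$, it gives a condition which is necessary and sufficient for the convergence of all processes satisfying (1.2). Necessity always refers to this class: if the condition fails, some chain (1.1) on the given space fails to converge, although a particular algorithm may still converge. The weights in the condition are defined by a recursion, and three conclusions replace them by explicit quantities.

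- For bounded $f$, Theorem 2 weakens the hypotheses of [11]. Different levels of $f$ may be treated at different times, and the descent may vanish as $t\to\infty$. The condition is exact when, for instance, $f$ takes finitely many values.
- For $h_t=a_th$ with arbitrary $h$ and nonincreasing $\delta_t/a_t$, Theorem 3 finds exactly which errors are tolerated. For $f(x)=x$ on $[0,\infty)$ and $h_t=\min\{f,1\}$ the answer is $\delta_t=o(1/\log t)$. Thus $\delta_t\to0$ is not enough without compactness.
- For a class of descents with arbitrary time dependence, Theorem 4 expresses the criterion through backward orbits of a scalar nonautonomous system.

Several ideas are borrowed. Backward recursions of concave envelopes belong to gambling theory [3]. Time-dependent concave transforms of a Lyapunov function appear in [2], and concave gauges of convergence in [5]. Our counterexamples line up many excursions at one time and then concatenate such episodes, as in [7, Section 3].

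Section 2 fixes the notation. Section 3 states the main result and its conclusions, and Section 4 treats Simulated Annealing. Section 5 collects properties of concave envelopes. Section 6 estimates the weights and deduces Theorems 2–4 from Theorem 1. Section 7, which uses only Section 5, proves Theorem 1 and a two-sided stability estimate.

## 2. Modes of Global Convergence and Admissible Processes

We assume $A^\star\ne A$, fix a point $x^\star\in A^\star$, and write $\mathbb N=\{0,1,\dots\}$. Borel functions $0\le h_t\le f$ and numbers $\delta_t\ge0$, $t\in\mathbb N$, are given. We denote:

1. $g_t=f-h_t$,
2. $D_\eta=\{x\in A: f(x)\ge\eta\}$ for $\eta>0$,
3. $P u(x)=\int u(y)P(x,dy)$ for a Markov kernel $P$.

A process $(X_t)_{t\ge m}$ in $A$, with any starting time $m\in\mathbb N$, is *admissible* if it is adapted to a filtration $(\mathcal F_t)$, $Ef(X_m)<\infty$, and (1.2) holds almost surely for all $t\ge m$.

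An *elementary chain* is a Markov chain $(X_t)_{t\ge m}$ with a deterministic initial point and kernels $P_t$ of the following kind. Each measure $P_t(x,\cdot)$ has finite support. For each $t$, all but finitely many points are sent to $x^\star$. Finally,

$$P_tf(x)\le g_t(x)\quad(x\ne x^\star),\qquad P_tf(x^\star)\le\delta_t.\tag{2.1}$$

Such a chain is admissible, and it has the form (1.1) with Borel maps $T_t$ and uniform variables $Y_t$. It also satisfies $P_tf\le\max\{f,\delta_t\}$, which is the form of the error allowed in [11]. When constructing an elementary chain, we specify the transitions only from the finitely many points reachable at each time.

A *gauge* is a continuous, concave, nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We study the property $E\varphi(f(X_t))\to0$. For $\varphi(z)=z$ it is convergence in mean. For $\varphi_0(z)=\min\{z,1\}$ it is convergence of $f(X_t)$ to $0$ in probability. If $A$ is compact and $f$ is continuous, both are equivalent to $Ed(X_t,A^\star)\to0$ [11, Observation 1].

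**Observation 1.** *If $f(X_t)\to0$ in probability for all admissible processes, then the same holds without the requirement $Ef(X_m)<\infty$.*

*Proof.* Conditioning on $\{f(X_m)\le L\}\in\mathcal F_m$ preserves (1.2). Let $L\to\infty$. □

## 3. Main result and conclusions

Fix a gauge $\varphi$ and $\eta>0$. For $u\colon D_\eta\to[0,\infty)$ and $z\ge0$ put

$$\widehat u(z)=\sup\Big\{\sum_ip_iu(x_i):\ x_i\in D_\eta,\ p_i\ge0,\ \sum_ip_i\le1,\ \sum_ip_if(x_i)\le z\Big\},\tag{3.1}$$

where the sums are finite and may be empty. This is the concave envelope of the origin and the points $(f(x),u(x))$. For $0\le t\le N$ define, backwards in $t$,

$$u_{N,N}=\varphi\circ f,\qquad V_{t,N}=\widehat{u_{t,N}},\qquad u_{t,N}=V_{t+1,N}\circ g_t\quad(t<N).\tag{3.2}$$

The functions $u_{t,N}$ are defined by these formulas on $D_\eta$ and are set to $0$ elsewhere. The *weights* and the weighted sums of errors are

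$$\kappa^\eta_{t,N}=\frac{V_{t,N}(\eta)}{\eta},\qquad S^\eta_{m,N}=\sum_{t=m}^{N-1}\delta_t\,\kappa^\eta_{t+1,N}.$$

We omit $\eta$ when it is fixed. The weights do not depend on the errors. Informally, $\kappa_{t,N}$ is the largest effect at time $N$, per unit of expected value of $f$, of an excursion which starts at time $t$ and stays in $D_\eta$.

**Theorem 1.** *For every gauge $\varphi$ the following are equivalent:*

1. *$E\varphi(f(X_t))\to0$ for every admissible process;*
2. *$E\varphi(f(X_t))\to0$ for every elementary chain;*
3. *for every $\eta>0$,*
   - **(K1)** $\ \lim_{N\to\infty}\kappa^\eta_{m,N}=0$ *for all $m\in\mathbb N$,*
   - **(K2)** $\ \lim_{N\to\infty}\sum_{t<N}\delta_t\,\kappa^\eta_{t+1,N}=0$.

*Whether or not these hold, every admissible process $(X_t)_{t\ge m}$ satisfies*

$$E\varphi(f(X_N))\le2\varphi(\eta)+\kappa^\eta_{m,N}\,Ef(X_m)+S^\eta_{m,N},\qquad N\ge m,\ \eta>0.\tag{3.3}$$

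We first apply this to bounded $f$. For a nonnegative sequence $a=(a_t)$, write $\delta\prec a$ if there are integers $t_0<t_1<\cdots$ such that

$$\sum_{t_n\le t<t_{n+1}}a_t\ge1\ \text{ for all }n,\qquad\lim_{n\to\infty}\sum_{t_n\le t<t_{n+1}}\delta_t=0.$$

Merging consecutive blocks shows that any positive constant may replace $1$. For $J\subset(0,\infty)$ meeting $f(A)$, let

$$a_t(J)=\inf\{h_t(x): f(x)\in J\}.$$

**Theorem 2.** *Let $f$ be bounded.*

1. *Suppose that every $z>0$ in the closure of $f(A)$ has an open neighbourhood $J$ with $\delta\prec a(J)$. Then $Ef(X_t)\to0$ for every admissible process.*
2. *If $Ef(X_t)\to0$ for every elementary chain, then $\delta\prec a(\{z\})$ for every positive $z\in f(A)$.*
3. *The conditions in (1) and (2) coincide if $f(A)$ is finite. They also coincide if $f(A)$ is compact and each $h_t$ is a nondecreasing function of $f$.*

**Corollary 1** ([11, Theorem 2]). *Let $A$ be compact, let $f$ be continuous, and let the chain (1.1) satisfy conditions (A1), (B1), (C1) of [11]. Then $Ef(X_t)\to0$ and $Ed(X_t,A^\star)\to0$.*

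*Proof.* Let $P_t$ be the kernels of the chain and $\nu_t$ the law of $Y_t$. Condition (B1) says that $P_tf\le\max\{f,\delta_t\}$ and $\delta_t\to0$. Hence (1.2) holds with $h_t=(f-P_tf)^+$.

Given $z>0$, take $k>1/z$. Condition (C1) provides times $t_n$ with $\sum_{t_n<t<t_{n+1}}\delta_t\to0$, at which $(T_t,\nu_t)$ belongs to a compact set $U_0^k$. On $U_0^k\times D_{1/k}$ the function

$$(T,\nu,x)\mapsto f(x)-\int f(T(x,y))\,\nu(dy)$$

is positive by assumption. It is lower semicontinuous by (A1) and [11, Proposition 1], so it is bounded below by some $\varepsilon_k>0$. Thus $a_{t_n}(J)\ge\varepsilon_k$ for $J=(1/k,\infty)$, and $\delta\prec a(J)$. □

Theorem 2 goes further even on compact spaces. Let $f(A)=[0,1]$, and let $h_t=\frac12f\mathbf 1_{\{f\le2/3\}}$ for even $t$ and $h_t=\frac12f\mathbf 1_{\{f\ge1/3\}}$ for odd $t$. No step guarantees descent on all of $D_{1/4}$, yet every sequence $\delta_t\to0$ is tolerated.

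The next conclusion allows unbounded $f$. Given a Borel function $0\le h\le f$, put

$$\tau_\eta(v)=\sup\Big\{\frac{f(x)}{h(x)}:\ x\in D_\eta,\ \varphi(f(x))>vf(x)\Big\},\qquad\Lambda_\eta(s)=\int_0^\infty\min\{\tau_\eta(v),s\}\,dv.$$

Here $\sup\varnothing=0$, and $c/0=\infty$ for $c>0$. The function $\tau_\eta$ is nonincreasing and vanishes for $v\ge\varphi(\eta)/\eta$.

**Theorem 3.** *Let $h_t=a_th$, where $0\le a_t\le1$ and $\sigma_n=\sum_{t<n}a_t\to\infty$. The condition*

$$\lim_{n\to\infty}\Big(1+\sum_{t<n}\delta_t\Big)\frac{\Lambda_\eta(\sigma_n)}{\sigma_n}=0\quad\text{for all }\eta>0\tag{3.4}$$

*is necessary for $E\varphi(f(X_t))\to0$ to hold for all admissible processes. If $\delta_t=a_tr_t$ with $r_t$ nonincreasing, it is also sufficient.*

As an example take $A=[0,\infty)$, $f(x)=x$, $a_t=1$ and $\varphi=\varphi_0$. Let $h$ be continuous and positive on $(0,\infty)$. Then $\tau_\eta(v)=\sup\{x/h(x):\eta\le x<1/v\}$ for $v<1$, and $\tau_\eta(v)=0$ for $v\ge1$. For nonincreasing errors, integration gives the following exact conditions for convergence in probability.

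| Order of $h(x)$ as $x\to\infty$ | Order of $\Lambda_\eta(n)$ | Condition |
|---|---|---|
| $\log x$ | $\log\log n$ | $\delta_n\log\log n\to0$ |
| $1$ | $\log n$ | $\delta_n\log n\to0$ |
| $x^{-\gamma}$, $\gamma>0$ | $n^{\gamma/(1+\gamma)}$ | $\delta_n\,n^{\gamma/(1+\gamma)}\to0$ |
| $e^{-x}$ | $n/\log n$ | $\sum_{t<n}\delta_t=o(\log n)$ |

In the last conclusion the errors are arbitrary and the descent need not factorize.

**Theorem 4.** *Assume that $f(A)=[0,\infty)$ and $g_t=G_t\circ f$, where $G_t$ is continuous and not identically zero, and $G_t(z)/z$ is nondecreasing. Define $R_{t,N}$ by*

$$R_{N,N}=1,\qquad G_t(R_{t,N})=R_{t+1,N}\quad(t<N).$$

*Then $f(X_t)\to0$ in probability for all admissible processes if and only if*

$$\lim_{N\to\infty}R_{m,N}=\infty\ \text{ for all }m,\qquad\text{and}\qquad\lim_{N\to\infty}\sum_{t<N}\frac{\delta_t}{R_{t+1,N}}=0.$$

For instance, $h_t=\min\{f,a_t\}$ gives $R_{t,N}=1+a_t+\dots+a_{N-1}$.

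## 4. Simulated Annealing

Let $Q$ be a Markov kernel on $A$ and let $\beta_t>0$ be temperatures. From $X_t=x$, the algorithm draws $y$ from $Q(x,\cdot)$ and moves to $y$ with probability $\exp(-(f(y)-f(x))^+/\beta_t)$. Otherwise it stays at $x$. The expected gain of a proposal is

$$h(x)=\int(f(x)-f(y))^+\,Q(x,dy).$$

On compact spaces, convergence for every schedule $\beta_t\to0$ was proved under suitable assumptions on $Q$ in [1] and in [11, Theorem 5]. On unbounded spaces $h$ may decay at infinity, and then the speed of cooling matters.

**Theorem 5.** *Let $\gamma\ge0$ and assume that for every $\eta>0$ there is $c_\eta>0$ with*

$$h\ge c_\eta f^{-\gamma}\quad\text{on }D_\eta.\tag{4.1}$$

*If $\beta_t=o(t^{-\gamma/(1+\gamma)})$, then $f(X_t)\to0$ in probability for every initial distribution.*

*For every $\gamma\ge0$ and $b>0$ there are $A$, $f$, $Q$ satisfying (4.1), and an initial point, for which the schedule $\beta_t=b(t+1)^{-\gamma/(1+\gamma)}$ gives $P(f(X_t)\to\infty)\ge\frac12$.*

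Under the assumptions of [11, Theorem 5], $h$ is positive off $A^\star$ and lower semicontinuous by Fatou's lemma. That theorem is therefore contained in the case $\gamma=0$.

*Proof.* The sequence $\bar\beta_t=\sup_{s\ge t}\beta_s$ is nonincreasing and is $o(t^{-\gamma/(1+\gamma)})$. We use Theorem 3 with $a_t=1$ and $\varphi=\varphi_0$, together with Observation 1. For $s\ge0$ we have

$$2se^{-s/\beta}\le\beta,\qquad s^2e^{-s/\beta}\le\beta^2.\tag{4.2}$$

Let $\gamma>0$. By (4.2), the kernels of the algorithm satisfy $P_tf\le f-h+\bar\beta_t$. By (4.1), $\tau_\eta(v)\le v^{-1-\gamma}/c_\eta$, so $\Lambda_\eta(n)=O(n^{\gamma/(1+\gamma)})$. Since $1+\sum_{t<n}\bar\beta_t=o(n^{1/(1+\gamma)})$, condition (3.4) holds.

For $\gamma=0$ we use $F=f^2$ in place of $f$. A move which lowers $f$ by $s$ lowers $F$ by at least $sf(x)$. A move which raises $f$ by $s$ raises $F$ by $2sf(x)+s^2$. Thus (4.2) gives

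$$P_tF\le F-fh+\beta_tf+\beta_t^2.$$

For large $t$ we have $\beta_t\le\min\{1,c_1/2\}$. Then $\beta_tf\le\frac12fh+\beta_t$, and

$$P_tF\le F-\tfrac12fh+2\bar\beta_t.$$

On $\{F\ge\eta\}$ the ratio of $F$ to $\frac12fh$ is at most a constant times $\sqrt F$. For these data, therefore, $\tau_\eta(v)\le Cv^{-1/2}\mathbf 1_{\{v<1\}}$. So $\Lambda_\eta$ is bounded and (3.4) holds.

For the example put $A=\mathbb N$, $p=1/(1+\gamma)$ and $f(j)=\lambda j^p$, where $\lambda=b\log2/16$. From $j$, propose $j+1$ with probability $\frac34$ and $(j-1)^+$ with probability $\frac14$. For $j\ge1$ we have $h(j)\ge\frac14\lambda pj^{p-1}$. This gives (4.1), because $p-1=-p\gamma$. If $j\ge(t+1)/16$, then

$$\frac{f(j+1)-f(j)}{\beta_t}\le\frac\lambda b\Big(\frac{t+1}{j}\Big)^{1-p}\le\log2.$$

From such a state the algorithm moves up with probability at least $\frac38$ and down with probability $\frac14$.

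Let $W_t$ be a random walk with $W_0=X_0$ and steps $1,0,-1$ of probabilities $\frac38,\frac38,\frac14$. Using common uniform variables, couple the two processes so that $X_{t+1}-X_t\ge W_{t+1}-W_t$ whenever $X_t\ge(t+1)/16$. The mean step of $W$ is $\frac18$. By the strong law of large numbers, for large $X_0$ the event $\{W_t\ge(t+1)/16\text{ for all }t\}$ has probability at least $\frac12$. On this event, induction gives $X_t\ge W_t\to\infty$. □

## 5. Concave Envelopes

The gauge $\varphi$ and the number $\eta$ are fixed in this section.

**Lemma 1.** *Let $u\ge0$ and $\kappa=\sup_{D_\eta}u/f<\infty$.*

1. *The function $\widehat u$ is concave and nondecreasing, and $\widehat u\circ f\ge u$ on $D_\eta$. It is the least nonnegative function on $[0,\infty)$ with these properties.*
2. *We have $\widehat u(z)\le\kappa z$, with equality for $z\le\eta$. Moreover, $\widehat u$ is $\kappa$-Lipschitz.*
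3. *The map $u\mapsto\widehat u$ is monotone and positively homogeneous, and $\widehat{u+\varepsilon f}\,(z)\le\widehat u(z)+\varepsilon z$ for $\varepsilon\ge0$.*

*Proof.* Concavity follows by mixing two families $(p_i,x_i)$ in (3.1). Monotonicity is clear, and one-point families give $\widehat u\circ f\ge u$. If $W\ge0$ has the same properties, every family in (3.1) satisfies

$$\sum p_iu(x_i)\le\sum p_iW(f(x_i))+\Big(1-\sum p_i\Big)W(0)\le W(z).$$

The bound $\widehat u(z)\le\kappa z$ and statement (3) are immediate from (3.1). For $z\le\eta$, any $x\in D_\eta$ may be given the weight $z/f(x)$, so $\widehat u(z)\ge\kappa z$. The Lipschitz bound follows from concavity and monotonicity. □

Since $g_t\le f$, minimality gives $V_{t,N}\le V_{t+1,N}\le\varphi$. In particular $u_{t,N}\le\varphi\circ f$. Thus $u_{N,N+1}\le u_{N,N}$, and backward induction gives $V_{t,N+1}\le V_{t,N}$. Consequently

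$$\kappa_{t,N}=\sup_{D_\eta}\frac{u_{t,N}}f,\qquad\kappa_{t,N+1}\le\kappa_{t,N},\qquad\kappa_{0,N}\le\dots\le\kappa_{N,N}\le\frac{\varphi(\eta)}\eta.\tag{5.1}$$

**Lemma 2.** *For $z\in f(D_\eta)$ and $t\le N$,*

$$\kappa_{t,N}\ge\frac{\varphi(z)}z\Big(1-\frac1z\sum_{s=t}^{N-1}a_s(\{z\})\Big).$$

*Proof.* If $f(x)=z$, concavity gives

$$V_{s,N}(z)\ge V_{s+1,N}(z-h_s(x))\ge\Big(1-\frac{h_s(x)}z\Big)V_{s+1,N}(z).$$

Take the supremum over such $x$ and iterate. Then use $V_{N,N}(z)=\varphi(z)$, the bound $V_{t,N}(z)\le\kappa_{t,N}z$, and the inequality $\prod(1-c_s)\ge1-\sum c_s$ for $c_s\in[0,1]$. □

The next lemma passes to an infinite horizon without compactness of $A$.

**Lemma 3.** *Let $V_t=\lim_NV_{t,N}$ and $u_t=\mathbf 1_{D_\eta}\cdot(V_{t+1}\circ g_t)$. Then $V_t=\widehat{u_t}$.*

*Proof.* The function $V_{t,N}(z)/z$ is continuous, nonincreasing, and constant on $(0,\eta]$. Giving it its infimum as the value at $\infty$ makes it continuous on $[\eta,\infty]$. These functions decrease in $N$. Their limit is continuous at finite points because $V_t$ is Lipschitz. It is continuous at $\infty$ because the infima over $N$ and over $z$ commute.

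By Dini's theorem, $V_{t,N}(z)\le V_t(z)+\varepsilon_{t,N}z$ for all $z\ge0$, where $\varepsilon_{t,N}\to0$ as $N\to\infty$. Hence $u_t\le u_{t,N}\le u_t+\varepsilon_{t+1,N}f$ for $N>t$. Apply Lemma 1(3) and let $N\to\infty$. □

## 6. Estimates for the Weights

Here Theorem 1 is assumed, and conditions (K1), (K2) are examined in the three situations of Section 3.

*Proof of Theorem 2.* (1) Dividing $f$, $h_t$ and $\delta_t$ by a constant, we may assume $f\le1$. Use the gauge with $\varphi(z)=3z-z^2$ on $[0,1]$ and $\varphi(z)=2$ for $z\ge1$. Since $\varphi\circ f\ge f$, it suffices to verify (K1) and (K2).

Fix $\eta$ with $D_\eta\neq\varnothing$; otherwise the weights vanish. Cover the compact set $K=\overline{f(A)}\cap[\eta,1]$ by open sets $J_1,\dots,J_q$ with $\delta\prec a(J_i)$. Choose $0<r\le\eta$ so that for each $z\in K$ the interval $(z-r,z+r)$ lies in some $J_i$.

Each relation $\delta\prec a(J_i)$ supplies a sequence of blocks. Let $s_0$ be the largest of their starting points. Let $s_{n+1}$ be the least integer such that $[s_n,s_{n+1})$ contains a whole block of each of the $q$ sequences. This interval is covered by two consecutive blocks of one sequence, so

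$$\varepsilon_n=\sum_{s_n\le t<s_{n+1}}\delta_t\to0.$$

We claim that, with $\lambda=1-r^2/2$,

$$V_{s_n,s_{n+1}}\le\lambda V_{s_n,s_n}.\tag{6.1}$$

Put $N=s_{n+1}$, fix $z\in K$, and take $J_i\supset(z-r,z+r)$. Choose numbers $0\le\alpha_t\le a_t(J_i)$, $s_n\le t<N$, whose sum is $r^2$. Put $b_t=\sum_{s=t}^{N-1}\alpha_s$ and

$$\ell(y)=z^2+(3-2z)y.$$

The slope of $\ell$ is at least $1$, and $\ell\ge r^2\ge b_t$ on $[0,\infty)$. Also $\ell(y)=\varphi(y)+(y-z)^2$ on $[0,1]$.

We show by backward induction that $V_{t,N}\le\ell-b_t$. For $t=N$ this follows from Lemma 1(1). Assume it for $t+1$, and let $x\in D_\eta$, $y=f(x)$. If $|y-z|<r$, then $h_t(x)\ge\alpha_t$, and

$$u_{t,N}(x)\le\ell(y-h_t(x))-b_{t+1}\le\ell(y)-b_t.$$

If $|y-z|\ge r$, then

$$u_{t,N}(x)\le\varphi(y)\le\ell(y)-r^2\le\ell(y)-b_t.$$

Lemma 1(1) completes the induction. It follows that $V_{s_n,N}(z)\le\varphi(z)-r^2\le\lambda\varphi(z)$ for all $z\in K$. Therefore $u_{s_n,N}\le\lambda\,\varphi\circ f$ on $D_\eta$, which proves (6.1).

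The recursion (3.2) is monotone and homogeneous, so (6.1) gives $V_{t,s_{n+1}}\le\lambda V_{t,s_n}$ for all $t\le s_n$. Together with (5.1) this proves (K1). It also gives

$$\kappa_{t+1,N}\le3\lambda^{n-j-1}\quad\text{for } t\in[s_j,s_{j+1}),\ N\in[s_n,s_{n+1}),\ t<N.$$

Hence $S_{s_0,N}\le3\sum_{j\le n}\varepsilon_j\lambda^{n-j-1}\to0$. The finitely many terms with $t<s_0$ tend to zero by (K1), and (K2) follows.

(2) Conditions (K1) and (K2) hold for the identity gauge. Take $\eta=z$ and write $a_t=a_t(\{z\})$. By Lemma 2 and (K1), every tail of $\sum a_t$ is at least $z$, so the series diverges. Put $t_0=0$, and let $t_{n+1}$ be the least integer with $\sum_{t_n\le t<t_{n+1}}a_t\ge z/2$. For $N=t_{n+1}-1$, Lemma 2 gives $\kappa_{t+1,N}\ge\frac12$ when $t_n\le t<N$, and $\kappa_{N+1,N+1}\ge1$. Thus

$$\sum_{t=t_n}^N\delta_t\le2S_{0,N}+S_{0,N+1}\to0.$$

(3) The condition in (1) always implies that in (2). For the converse, if $f(A)$ is finite, choose $J$ with $J\cap f(A)=\{z\}$. In the monotone case take $J=(z/2,\infty)$. Then $a_t(J)\ge a_t(\{z'\})$, where $z'=\min(f(A)\cap[z/2,\infty))$. □

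*Proof of Theorem 3.* Fix $\eta$ and omit it from the notation.

*Sufficiency.* We first prove that

$$\sum_{t<N}a_t\kappa_{t+1,N}\le4\Lambda(\sigma_N).\tag{6.2}$$

Write $\kappa_t=\kappa_{t,N}$. For $t<N$ we have, on $D_\eta$,

$$\frac{u_{t,N}}f\le\min\Big\{\frac{\varphi\circ f}f,\ \kappa_{t+1}\Big(1-\frac{a_th}f\Big)\Big\}.$$

If $\kappa_t>v$, the supremum in (5.1) may be restricted to points with $\varphi(f(x))>vf(x)$. In that case $\kappa_t\le\kappa_{t+1}e^{-a_t/\tau(v)}$.

By (5.1), the set $I_v=\{t<N: v<\kappa_{t+1}\le2v\}$ is empty or is an interval $\{p,\dots,q\}$. In the second case $\kappa_N>v$. The set defining $\tau(v)$ is then nonempty, and $\tau(v)\ge1$ because $h\le f$. Moreover,

$$v<\kappa_{p+1}\le2v\exp\Big(-\sum_{t=p+1}^q\frac{a_t}{\tau(v)}\Big),$$

so $\sum_{t\in I_v}a_t\le1+\tau(v)\log2\le2\tau(v)$. In both cases $\sum_{t\in I_v}a_t\le\min\{2\tau(v),\sigma_N\}$. Integrating in $v$ and using the identity $\kappa=2\int_0^\infty\mathbf 1_{\{v<\kappa\le2v\}}dv$, we get (6.2).

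By (5.1) and (6.2), $(\sigma_N-\sigma_m)\kappa_{m,N}\le4\Lambda(\sigma_N)$. So (3.4) implies (K1). Next, $r_t$ is nonincreasing and $\kappa_{t+1,N}$ is nondecreasing in $t$. Chebyshev's sum inequality with weights $a_t$ gives

$$S_{0,N}\le\frac1{\sigma_N}\Big(\sum_{t<N}a_tr_t\Big)\Big(\sum_{t<N}a_t\kappa_{t+1,N}\Big)\le\frac{4\Lambda(\sigma_N)}{\sigma_N}\sum_{t<N}\delta_t,$$

and (K2) follows.

*Necessity.* Let $t\le N$ and suppose that $\sigma_N-\sigma_t<\tau(v)/2$. Then some $x\in D_\eta$ satisfies $\varphi(f(x))>vf(x)$ and $(\sigma_N-\sigma_t)h(x)<f(x)/2$. Lemma 2 gives $\kappa_{t,N}\ge v/2$. Consequently

$$\kappa_{t,N}\ge\frac12\int_0^\infty\mathbf 1_{\{\sigma_N-\sigma_t<\tau(v)/2\}}\,dv.$$

Given $n$ with $\sigma_n>0$, let $M$ be the least integer with $\sigma_M\ge2\sigma_n$. Then $\sigma_M\le2\sigma_n+1$. For $t\le n$ and $c\in[0,\infty]$,

$$\sum_{N=t}^{M-1}a_N\mathbf 1_{\{\sigma_N-\sigma_t<c\}}\ge\min\{c,\sigma_M-\sigma_t\}\ge\min\{c,\sigma_n\}.$$

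Thus $\sum_{N=t}^{M-1}a_N\kappa_{t,N}\ge\frac14\Lambda(\sigma_n)$ for each $t\le n$, and

$$\frac14\Big(1+\sum_{t<n}\delta_t\Big)\Lambda(\sigma_n)\le\sum_{N<M}a_N(\kappa_{0,N}+S_{0,N}).$$

By (K1) and (K2) the right side is $o(\sigma_M)=o(\sigma_n)$. This is (3.4). □

*Proof of Theorem 4.* The function $G_t$ is unbounded, is strictly increasing where it is positive, and satisfies $G_t(z)\le z$. So the numbers $R_t=R_{t,N}$ are well defined and at least $1$.

Take $\varphi=\varphi_0$. For $z\le R_t$ we have $G_t(z)/R_{t+1}\le z/R_t$. Backward induction and Lemma 1(1) give $V_{t,N}(z)\le\min\{1,z/R_t\}$. Thus $\kappa^\eta_{t,N}\le1/R_t$ for all $\eta$. If $\eta\le1$, then

$$V_{t,N}(R_t)\ge V_{t+1,N}(R_{t+1})\ge\dots\ge V_{N,N}(1)=1,$$

so $\kappa^\eta_{t,N}=1/R_t$. The assertion is now that of Theorem 1. □

## 7. The Proof

We begin with a construction which reverses the error estimate in (3.3).

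**Lemma 4.** *For every $\eta>0$ and $m<N$ there are an elementary chain with $X_m=x^\star$ and a deterministic time $n\in[m,N]$ such that*

$$E\varphi(f(X_n))\ge\tfrac13\min\{\varphi(\eta),S^\eta_{m,N}\}.$$

*Proof.* We may assume $D_\eta\ne\varnothing$. Choose $\theta\in(0,1)$ with $\theta^{N-m}\ge\frac23$. The chain lives on $D_\eta\cup\{x^\star\}$, and its transitions at times $m\le t<N$ are as follows.

For $x\in D_\eta$, use (3.1) and (3.2) to choose a family $(p_i,x_i)$ with

$$\sum p_if(x_i)\le g_t(x),\qquad\sum p_iu_{t+1,N}(x_i)\ge\theta\,u_{t,N}(x).\tag{7.1}$$

The chain moves from $x$ to $x_i$ with probability $p_i$, and to $x^\star$ with the remaining probability.

By (5.1) there is $y_t\in D_\eta$ with $u_{t+1,N}(y_t)\ge\theta\kappa_{t+1,N}f(y_t)$. From $x^\star$ the chain moves to $y_t$ with probability $q_t=\min\{1,\delta_t/f(y_t)\}$, and otherwise it stays. At times $t\ge N$ every point is sent to $x^\star$. Condition (2.1) holds.

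If $P(X_n\in D_\eta)\ge\frac12$ for some $n\in[m,N]$, then $E\varphi(f(X_n))\ge\varphi(\eta)/2$, and we are done. Otherwise $P(X_t=x^\star)>\frac12$ for all $t\in[m,N]$. This forces $q_t<1$ for $t<N$, since $q_t=1$ would give $P(X_{t+1}\in D_\eta)>\frac12$. Hence $q_t=\delta_t/f(y_t)$, and

$$Eu_{t+1,N}(X_{t+1})\ge\theta\Big(Eu_{t,N}(X_t)+\tfrac12\delta_t\kappa_{t+1,N}\Big).$$

Iteration gives $E\varphi(f(X_N))\ge\frac12\theta^{N-m}S_{m,N}\ge\frac13S_{m,N}$. □

*Proof of Theorem 1.* We first prove (3.3). Fix $\eta$ and $N$, and put $Z_t=f(X_t)$. These variables are integrable by (1.2). Jensen's inequality, (1.2) and Lemma 1(2) give

$$E\big(V_{t+1,N}(Z_{t+1})\,|\,\mathcal F_t\big)\le V_{t+1,N}(g_t(X_t))+\delta_t\kappa_{t+1,N}.$$

If $x\in D_\eta$, then $V_{t+1,N}(g_t(x))=u_{t,N}(x)\le V_{t,N}(f(x))$. If $f(x)<\eta$, the linearity of the envelopes on $[0,\eta]$ gives

$$V_{t+1,N}(g_t(x))\le\kappa_{t+1,N}f(x)\le V_{t,N}(f(x))+\eta(\kappa_{t+1,N}-\kappa_{t,N}).$$

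The last difference is nonnegative by (5.1). Therefore

$$EV_{t+1,N}(Z_{t+1})\le EV_{t,N}(Z_t)+\eta(\kappa_{t+1,N}-\kappa_{t,N})+\delta_t\kappa_{t+1,N}.$$

Sum over $m\le t<N$. The middle terms telescope to at most $\eta\kappa_{N,N}\le\varphi(\eta)$. Since $V_{m,N}(Z_m)\le\kappa_{m,N}Z_m$ and $\varphi(Z_N)\le V_{N,N}(Z_N)+\varphi(\eta)$, we obtain (3.3).

Under statement (3), inequality (3.3) gives $\limsup_NE\varphi(Z_N)\le2\varphi(\eta)$ for every $\eta>0$. This proves (3)⇒(1). The implication (1)⇒(2) is immediate. We now assume (2) and fix $\eta$.

Suppose that (K1) fails for some $m$. In the notation of Lemma 3, $\widehat{u_m}(\eta)=V_m(\eta)>0$, so $u_m(x_0)>0$ for some $x_0\in D_\eta$. By the same lemma, $u_t=\widehat{u_{t+1}}\circ g_t$ on $D_\eta$. Choose $\theta_t\in(0,1)$ with $\prod_t\theta_t>0$. Start a chain from $x_0$ at time $m$ and make $x^\star$ absorbing. From points of $D_\eta$ choose transitions as in (7.1), now with

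$$P_tf\le g_t,\qquad P_tu_{t+1}\ge\theta_tu_t.$$

This chain is elementary, and for all $t\ge m$,

$$E\varphi(f(X_t))\ge Eu_t(X_t)\ge u_m(x_0)\prod_s\theta_s>0.$$

This contradicts (2), so (K1) holds.

Suppose that (K2) fails, say $\limsup_NS_{0,N}>c>0$. By (K1), for each $m$ there is $N>m$ with $S_{m,N}>c$. Start at $x^\star$ at time $m_0=0$. Given that the chain is at $x^\star$ at time $m_j$, follow the chain of Lemma 4 up to a deterministic time $n_j\ge m_j$ at which

$$E\varphi(f(X_{n_j}))\ge\tfrac13\min\{\varphi(\eta),c\}.$$

Then send every point to $x^\star$ and put $m_{j+1}=n_j+1$. The resulting chain is elementary and $n_j\to\infty$. This again contradicts (2), so (K2) holds. □

The same estimates measure the stability of $A^\star$ up to a universal factor. A qualitative stability statement for the compact case is [11, Theorem 9].

**Theorem 6.** *Let $e_m$ be the supremum of $E\varphi(f(X_N))$ over all $N\ge m$ and all admissible processes with $X_m\in A^\star$. Put*

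$$b_m=\sup_{\eta>0}\ \sup_{N>m}\ \min\{\varphi(\eta),S^\eta_{m,N}\}.$$

*Then $\frac13b_m\le e_m\le3b_m$.*

*Proof.* The lower bound is Lemma 4. The upper bound is trivial if $b_m\ge\sup\varphi$. Otherwise take any $\eta$ with $\varphi(\eta)>b_m$. Then $S^\eta_{m,N}\le b_m$ for all $N$, and (3.3) gives $e_m\le2\varphi(\eta)+b_m$. By continuity, $\varphi(\eta)$ can be taken arbitrarily close to $b_m$. □
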